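\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tA}{\tilde A}
\newcommand{\cX}{\mathcal X}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\bf A fourth-power Dini condition for null controllability of quasi-linear parabolic equations by linear approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how closely a quasi-linear parabolic equation must agree with a linear one near the zero state in order to inherit its null controllability. We consider uniformly parabolic equations with strongly monotone flux, whose coefficients are measurable in $(x,t)$, continuous in $(y,\nabla y)$, and differ from those of a constant-coefficient heat equation by at most $\sigma(|(y,\nabla y)|)$, where $\sigma$ is a bounded modulus. If
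\[
\int_0^1\sigma(r)^4\,\frac{dr}{r}<\infty,
\]
then small $L^2$ data can be steered to zero in any time. For small $C^2$ data of size $\ep$ that vanish on the boundary, the control and the state can be taken within $C\ep\sigma(C\ep)$ of those of the linear equation, in energy norms.

In dimension $n\geq2$, this condition is also necessary, among moduli with $\sigma(r)^2|\log r|\to\infty$ as $r\to0$. When the integral diverges, we construct an equation in the class, with continuous coefficients depending on $(x,t)$ and the state, and a smooth initial value no nonzero multiple of which can be steered to zero in any time. In particular, for $n\ge2$ and $\sigma(r)=|\log r|^{-\gamma}$, null controllability passes from the linear equation to the whole class exactly when $\gamma>1/4$.
\end{abstract}

\medskip
\noindent{\bf Key Words}. Quasi-linear parabolic equation, linear approximation, null controllability, Carleman estimate, failure of unique continuation

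\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93B18, 35K59, 35B60

\section{Introduction}

Fix a bounded domain $\Omega\subseteq\R^n$ whose boundary $\Gamma$ is of class $C^4$. For $T>0$, write $Q_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$. The control acts through a function $\xi_0\in C_0^\infty(\Omega)$ with values in $[0,1]$, which equals $1$ on a non-empty open set $\omega_0$. We study the system
\begin{equation}\label{nl}
\left\{
\begin{array}{ll}
y_t-\dv\big(A(x,t,y,\nabla y)\nabla y\big)+f(x,t,y,\nabla y)=\xi_0u&\mbox{in }Q_T,\\[1mm]
y=0&\mbox{on }\Sigma_T,\\[1mm]
y(\cdot,0)=y_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
with state $y$ and control $u$. One may think of $y$ as the temperature of a body whose conductivity $A$ reacts to the temperature and its gradient, in a way that can change from point to point. Suppose that $A$ equals a constant, symmetric, positive definite matrix $\tA$ at the zero state, and that $f$ is of higher order there. The linear model for \eqref{nl} is then
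\begin{equation}\label{lin}
\left\{
\begin{array}{ll}
w_t-\dv(\tA\nabla w)=\xi_0v&\mbox{in }Q_T,\\[1mm]
w=0&\mbox{on }\Sigma_T,\\[1mm]
w(\cdot,0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
It is null controllable in every time \cite{FI,LR}.

Kumar, Liu and Zhang \cite{KLZ} recently compared these two control problems. They assume that $A$ and $f$ are $C^3$ functions of $(y,\nabla y)$ alone. For compatible data that are small in $C^{3+\delta}(\overline\Omega)$, they find null controls for both systems such that the controls and the states differ, in H\"older norms, by a quantity quadratic in the data. Their result raises a more basic question. \emph{How accurate must the linear approximation be for the null controllability of \eqref{lin} to imply the local null controllability of \eqref{nl}?} For ordinary differential equations no rate is needed: the linear test holds for all $C^1$ vector fields (see, e.g., \cite[Theorem 1.16]{Mar}). We show that for \eqref{nl} with $n\geq2$ a rate is needed, and we identify it.

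We first fix some notation. A \emph{modulus} is a bounded, continuous, nondecreasing function $\sigma$ on $[0,\infty)$ with $\sigma(0)=0$ and $\sigma(r)>0$ for $r>0$. Matrices carry the operator norm. We set
\[
\cX_T=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega)),\qquad
|y|^2_{\cX_T}=\sup_{t}|y(t)|^2_{L^2(\Omega)}+\int_{Q_T}(y^2+|\nabla y|^2)\,dxdt .
\]
The symmetric matrix $A(x,t,s,\zeta)$ and the function $f(x,t,s,\zeta)$ are defined on $\Omega\times(0,\infty)\times\R\times\R^n$. We use the following assumptions.

\medskip\noindent
{\bf (H1)} $A$ and $f$ are measurable in $(x,t)$ and continuous in $(s,\zeta)$. For some $\rho_0>0$, we have $A\geq\rho_0I$ and
\[
\big(A(x,t,s,\zeta)\zeta-A(x,t,s,\zeta')\zeta'\big)\cdot(\zeta-\zeta')\geq\rho_0|\zeta-\zeta'|^2 .
\]

\noindent
{\bf (H2)} For a modulus $\sigma$, and with $r=(s^2+|\zeta|^2)^{1/2}$,
\[
|A(x,t,s,\zeta)-\tA|\leq\sigma(r),\qquad |f(x,t,s,\zeta)|\leq r\sigma(r).
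\]

A \emph{solution} to \eqref{nl} is a function $y\in\cX_T$ with $y(0)=y_0$ that satisfies the equation in the sense of distributions. Solutions exist for all $y_0\in L^2(\Omega)$ and $u\in L^2(Q_T)$; see Remark \ref{exist}. They are unique if, for instance, $A$ does not depend on $s$ and $f$ is uniformly Lipschitz in $(s,\zeta)$. We do not assume uniqueness. We say that $y_0$ \emph{can be steered to zero at time $T$} if, for some $u\in L^2(Q_T)$, there is a solution with $y(T)=0$.

We begin with a linear result, which explains the exponent in our criterion. An error of size $\delta$ in the principal coefficients can limit the decay rate attainable by control, and in dimension $n\geq 2$ the worst limit is of order $\delta^{-4}$.

\begin{proposition}\label{rate}
There are positive constants $\delta_0,c,C$, depending only on $\Omega,\omega_0,\xi_0$ and $\tA$, such that the following holds for $0<\delta\leq\delta_0$. Consider \eqref{nl} with $f=0$ and a measurable symmetric matrix $A=a(x,t)$ satisfying $|a-\tA|\leq\delta$.
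\begin{enumerate}
\item[(i)] For every such $a$ and every $y_0\in L^2(\Omega)$, some control $u\in L^2(\Omega\times(0,\infty))$ gives
\[
|y(t)|_{L^2(\Omega)}\leq\exp\big(C\delta^{-2}-c\,\delta^{-4}t\big)|y_0|_{L^2(\Omega)},\qquad t\geq0 .
\]
\item[(ii)] If $n\geq2$, there are a continuous such $a$ and a nonzero $y_0\in C^\infty_0(\Omega)$ for which every control gives
\[
|y(t)|_{L^2(\Omega)}\geq\exp\big(-C\delta^{-2}-C\delta^{-4}t\big)|y_0|_{L^2(\Omega)},\qquad t\geq0 .
\]
If $n\geq3$, then $a$ can be taken independent of $t$.
\end{enumerate}
\end{proposition}

This suggests that a state of \eqref{nl} of size $r$ can be made to decay according to $r'=-r\sigma(r)^{-4}$, and in general no faster. Solutions of this ordinary differential equation reach zero in finite time exactly when
\[
{\bf (D)}\qquad\qquad \int_0^1\sigma(r)^4\,\frac{dr}{r}<\infty .
\]
Our two main results make this precise.

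\begin{theorem}\label{suff}
Let $n\geq1$ and assume {\bf (H1)}, {\bf (H2)} and {\bf (D)}. For every $T>0$, there are positive constants $\rho_1$ and $C$, depending only on $T,\Omega,\omega_0,\tA,\rho_0$ and $\sigma$, with the following properties.
\begin{enumerate}
\item[(i)] If $|y_0|_{L^2(\Omega)}\leq\rho_1$, there are a control $u$ and a solution $y$ to \eqref{nl} such that
\[
y(T)=0,\qquad |u|_{L^2(Q_T)}+|y|_{\cX_T}\leq C|y_0|_{L^2(\Omega)} .
\]
\item[(ii)] If $y_0\in C^2(\overline\Omega)$ vanishes on $\Gamma$ and $\ep=|y_0|_{C^2(\overline\Omega)}\leq\rho_1$, there are controls $u^*,v^*$ of $L^2(Q_T)$-norm at most $C\ep$, and corresponding solutions $y$ to \eqref{nl} and $w$ to \eqref{lin}, such that $y(T)=w(T)=0$ and
\begin{equation}\label{approx}
|u^*-v^*|_{L^2(Q_T)}+|y-w|_{\cX_T}\leq C\ep\,\sigma(C\ep).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{nec}
Let $n\geq2$, and let $\sigma$ be a modulus which violates {\bf (D)} and satisfies
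\begin{equation}\label{side}
\lim_{r\to0}\sigma(r)^2|\log r|=\infty .
\end{equation}
Then, for any $\Omega$, $\xi_0$ and $\tA$ as above, there are a continuous matrix $A$ satisfying {\bf (H1)} and {\bf (H2)} with $f=0$, and a function $y_*\in C_0^\infty(\Omega)$, such that no nonzero multiple of $y_*$ can be steered to zero at any time. Moreover, the initial values that can be steered to zero at some time form a nowhere dense subset of $L^2(\Omega)$.

One can take either $A=A(x,t,s)$ or $A=A(x,t,\zeta)$. In the second case, the flux $A\zeta$ is $C^1$ in $\zeta$ and solutions are unique.

If $n\geq3$ and $\sigma$ is any modulus with $\limsup_{r\to0}\sigma(r)^4|\log r|=\infty$, then the same conclusions hold with $A$ independent of $t$.
\end{theorem}

Every modulus with $\sigma(r)=O(|\log r|^{-1/3})$ satisfies {\bf (D)}. Thus the moduli covered by neither theorem are irregular ones, which exceed $|\log r|^{-1/3}$ along one sequence $r\to0$ and are $O(|\log r|^{-1/2})$ along another.

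Local null controllability of quasi-linear parabolic equations was proved in one dimension in \cite{Bec}, and in any dimension, for coefficients depending on the state, in \cite{LZ}. Gradient-dependent coefficients are treated in \cite{FLTM}, for $C^4$ coefficients, $H^5$ data and $n\leq3$, and in \cite{KLZ} and the references therein. See \cite{CL} for approximate null controllability. The exact results rely on smoothness, either to apply a Carleman estimate to the equation with frozen coefficients or to apply an inverse mapping theorem. Under {\bf (H1)} and {\bf (H2)}, the frozen coefficients are only measurable, and for such coefficients unique continuation can fail.

For $\sigma(r)=O(r)$, \eqref{approx} is a quadratic estimate of the kind proved in \cite{KLZ}. Theorem \ref{suff} does not contain that result, since we use energy norms and assume global boundedness and monotonicity. On the other hand, it needs no derivative of the coefficients, and part (i) needs no derivative of the data. We know of no earlier necessary condition on the accuracy of the linear approximation for \eqref{nl}.

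The two theorems require different methods.

\smallskip
{\it Time splitting.} We apply the Carleman estimate of Imanuvilov and Yamamoto \cite{IY} for the constant-coefficient operator. A perturbation of size $\delta$ of the principal part can be absorbed wherever the Carleman parameter is below $c\delta^{-2}$. What remains is exponentially small, much as in the Carleman estimates for discretized equations \cite{BL}. Hence the state can be reduced by the factor $e^{-1/\tau}$ in a time $\tau$ of order $\delta^2$. Meyers' estimate shows that a very small set on which the perturbation is large does no harm, so no pointwise bound on $\nabla y$ is needed. We then iterate in time, in the spirit of \cite{LR,Mar}. The source term method \cite{LTT} would require the nonlinear error to be small compared with $e^{-C/\tau}$, the inverse of the control cost. Here it only has to be small compared with $\sqrt\tau$. The passage from (i) to (ii) follows the time-splitting argument of \cite{KLZ}.

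\smallskip
{\it Compactly supported adjoint states.} We construct solutions of adjoint equations that stay in a ball away from the control region, have coefficients within $\delta(t)$ of $\tA$, and grow at the rate $C\delta(t)^{-4}$. The idea of passing to faster and faster oscillating solutions goes back to the counterexamples to unique continuation of Pli\'s \cite{Pl} and Miller \cite{Mi}; see also \cite{Man}. Filonov \cite{Fi} obtained compactly supported eigenfunctions, and the cost of one transition between two waves is recorded in \cite[Lemma 2.1]{KLP}. We need the optimal relation between the perturbation and the growth rate, with both varying in time. To get it, we add up wave packets and then use a Runge-type argument to move the error away from the critical points of the sum. There the error can be absorbed into the coefficients.

\smallskip
Combining Theorems \ref{suff} and \ref{nec} gives the following criterion.

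\begin{corollary}
Let $n\geq2$. Say that the linear test is valid for a modulus $\sigma$ if, for all $A,f$ satisfying {\bf (H1)} and {\bf (H2)} and all $T>0$, every sufficiently small $y_0\in L^2(\Omega)$ can be steered to zero at time $T$.

If $\sigma$ satisfies \eqref{side}, then the linear test is valid if and only if {\bf (D)} holds. If $\sigma(r)=|\log r|^{-\gamma}$ for small $r$, with $\gamma>0$, then it is valid if and only if $\gamma>1/4$.
\end{corollary}

Section \ref{s2} contains the observability estimate and the proof of Proposition \ref{rate}(i). Theorem \ref{suff} is proved in Section \ref{s3}. The compactly supported solutions are constructed in Section \ref{s4}. They are used in Section \ref{s5} to prove Theorem \ref{nec} and Proposition \ref{rate}(ii). Throughout, $c$ and $C$ denote positive constants whose values may change.

\section{Carleman estimates and observability for linear parabolic equations}\label{s2}

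Let $0<\tau\leq1$ and $M\geq1$. Let $a$ be a measurable symmetric matrix, $q_1$ a measurable vector field and $q_0$ a measurable function on $Q_\tau$, with
\begin{equation}\label{coef}
a\geq\rho_0I,\qquad |a-\tA|\leq M,\qquad |q_0|\leq M,\qquad |q_1|\leq M .
\end{equation}
We consider the system
\begin{equation}\label{fro}
y_t-\dv(a\nabla y)+q_1\cdot\nabla y+q_0y=\xi_0u\ \mbox{ in }Q_\tau,\qquad y=0\ \mbox{ on }\Sigma_\tau,\qquad y(0)=y_0,
\end{equation}
and its adjoint
\begin{equation}\label{adj}
p_t+\dv(a\nabla p)+\dv(q_1p)-q_0p=0\ \mbox{ in }Q_\tau,\qquad p=0\ \mbox{ on }\Sigma_\tau,\qquad p(\tau)\in L^2(\Omega).
\end{equation}

We recall two known results. The first is the Carleman estimate of \cite{IY}, with the dependence on $\tau$ given in \cite{DFGZ,FG}. The latter papers state it for the Laplacian, and a linear change of variables gives the form below.

\begin{lemma}\label{carl}
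There are a positive function $\alpha_0\in C(\overline\Omega)$ and positive constants $s_0,C_0$, depending only on $\Omega,\omega_0$ and $\tA$, with the following property. Let $s\geq s_0(\tau+\tau^2)$, and put
\[
\gamma(t)=\frac{s}{t(\tau-t)},\qquad \theta(x,t)=e^{-\gamma(t)\alpha_0(x)} .
\]
If $p\in\cX_\tau$ solves $p_t+\dv(\tA\nabla p)=F+\dv G$ with $F\in L^2(Q_\tau)$ and $G\in (L^2(Q_\tau))^n$, then
\[
\int_{Q_\tau}\theta^2\big(\gamma^3p^2+\gamma|\nabla p|^2\big)dxdt\leq
C_0\Big(\int_0^\tau\!\!\int_{\omega_0}\theta^2\gamma^3p^2dxdt+\int_{Q_\tau}\theta^2\big(F^2+\gamma^2|G|^2\big)dxdt\Big).
\]
\end{lemma}

The second is the parabolic version of Meyers' estimate \cite[Chapter 2, Theorem 2.2]{BLP}.

\begin{lemma}\label{mey}
There are $m\in(2,2+4/n]$ and $C>0$, depending only on $\Omega,\tA,\rho_0$ and $M$, such that, for $0<\tau\le1$, the solution $z\in\cX_\tau$ to $z_t-\dv(a\nabla z)=h$, $z(0)=0$, satisfies
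\[
|\nabla z|_{L^m(Q_\tau)}\leq C|h|_{L^m(0,\tau;W^{-1,m}(\Omega))} .
\]
\end{lemma}

The main result of this section requires no regularity of $a$.

\begin{proposition}\label{obs}
There is a constant $K\geq1$, depending only on $\Omega,\omega_0,\tA,\rho_0$ and $M$, with the following property. Assume \eqref{coef}, and suppose that the set
\[
\mathcal B=\big\{(x,t)\in Q_\tau\ \big|\ |a(x,t)-\tA|^2>\tau/K\big\}
\]
has measure at most $e^{-K/\tau}$. Then every solution to \eqref{adj} satisfies
\begin{equation}\label{obsin}
|p(0)|^2_{L^2(\Omega)}\leq e^{2K/\tau}\int_0^\tau\!\!\int_{\omega_0}p^2dxdt+e^{-2/\tau}|p(\tau)|^2_{L^2(\Omega)} .
\end{equation}
Moreover, for every $y_0\in L^2(\Omega)$, there is a control for \eqref{fro} such that
\begin{equation}\label{ctl}
|u|_{L^2(Q_\tau)}\leq e^{K/\tau}|y_0|_{L^2(\Omega)},\qquad |y(\tau)|_{L^2(\Omega)}\leq e^{-1/\tau}|y_0|_{L^2(\Omega)} .
\end{equation}
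\end{proposition}

\begin{proof}
In this proof, $c$ and $C$ are independent of $\tau$ and $K$. The energy estimates for \eqref{adj} give
\begin{equation}\label{en}
|p(0)|_{L^2(\Omega)}\leq C|p(t)|_{L^2(\Omega)}\quad(0\le t\le\tau),\qquad |p|_{\cX_\tau}\leq C|p(\tau)|_{L^2(\Omega)} .
\end{equation}
The function $z=(\tau-t)p$ vanishes at $t=\tau$ and solves $z_t+\dv(a\nabla z)=-p+q_0z-\dv(q_1z)$. Since $m\leq2+4/n$, the space $\cX_\tau$ is embedded in $L^m(Q_\tau)$, uniformly in $\tau\le 1$. Lemma \ref{mey}, with time reversed, therefore yields
\begin{equation}\label{hi}
|(\tau-t)\nabla p|_{L^m(Q_\tau)}\leq C|p|_{L^m(Q_\tau)}\leq C|p(\tau)|_{L^2(\Omega)} .
\end{equation}

We apply Lemma \ref{carl} with $F=q_0p$, $G=-(a-\tA)\nabla p-q_1p$ and $s=S\tau$, where $S=\max\{1,2s_0,6C_0M^2\}$. Then $\gamma\geq S/(\tau-t)\geq S$, and hence
\[
C_0\big(F^2+\gamma^2|G|^2\big)\leq\tfrac12\gamma^3p^2+2C_0\gamma^2|a-\tA|^2|\nabla p|^2 .
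\]
Put $\gamma_*=K/(2C_0\tau)$. At points outside $\mathcal B$ where $\gamma\leq\gamma_*$, the last term is at most $\gamma|\nabla p|^2$. After absorption we obtain
\begin{equation}\label{abs}
\int_{Q_\tau}\theta^2\gamma^3p^2dxdt\leq C\int_0^\tau\!\!\int_{\omega_0}\theta^2\gamma^3p^2dxdt
+C\int_{\{\gamma>\gamma_*\}\cup\mathcal B}\theta^2\gamma^2|\nabla p|^2dxdt .
\end{equation}
Because $\min\alpha_0>0$, we have $\theta^2\gamma^3\leq C$ and $\theta^2\gamma^2\leq C\gamma^{-2}\leq C(\tau-t)^2$ everywhere, and $\theta^2\gamma^2\leq Ce^{-c\gamma_*}$ where $\gamma>\gamma_*$. By \eqref{en}, \eqref{hi} and H\"older's inequality, the last integral in \eqref{abs} is at most
\[
C\big(e^{-c\gamma_*}+|\mathcal B|^{1-2/m}\big)|p(\tau)|^2_{L^2(\Omega)}\leq Ce^{-cK/\tau}|p(\tau)|^2_{L^2(\Omega)} .
\]
For $\tau/4\leq t\leq3\tau/4$, we have $1\leq\gamma\leq6S/\tau$, so that $\theta^2\gamma^3\geq e^{-C/\tau}$. Using \eqref{en} again, we arrive at
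\[
|p(0)|^2_{L^2(\Omega)}\leq e^{C/\tau}\Big(\int_0^\tau\!\!\int_{\omega_0}p^2dxdt+e^{-cK/\tau}|p(\tau)|^2_{L^2(\Omega)}\Big).
\]
This gives \eqref{obsin} for $K$ large.

By \eqref{obsin}, the linear functional
\[
\big(e^{K/\tau}p|_{\omega_0\times(0,\tau)},\,e^{-1/\tau}p(\tau)\big)\longmapsto(y_0,p(0))_{L^2(\Omega)}
\]
has norm at most $|y_0|_{L^2(\Omega)}$ on a subspace of $L^2(\omega_0\times(0,\tau))\times L^2(\Omega)$. Hence there are $u$, vanishing outside $\omega_0\times(0,\tau)$, and $y_1$, with norms at most $e^{K/\tau}|y_0|_{L^2(\Omega)}$ and $e^{-1/\tau}|y_0|_{L^2(\Omega)}$ respectively, such that
\[
(y_0,p(0))_{L^2(\Omega)}+\int_{Q_\tau}\xi_0up\,dxdt=(y_1,p(\tau))_{L^2(\Omega)}
\]
for all solutions to \eqref{adj}. The left-hand side equals $(y(\tau),p(\tau))_{L^2(\Omega)}$. Thus $y(\tau)=y_1$, and \eqref{ctl} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}(i)]
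Take $M=1$, and let $\rho_0$ be half the least eigenvalue of $\tA$. For small $\delta$, \eqref{coef} holds and $\tau=K\delta^2\leq1$. We apply Proposition \ref{obs}, with $\mathcal B$ empty, on each interval $[j\tau,(j+1)\tau]$. Then $|y(j\tau)|_{L^2(\Omega)}\leq e^{-j/\tau}|y_0|_{L^2(\Omega)}$, and the control on this interval has norm at most $e^{(K-j)/\tau}|y_0|_{L^2(\Omega)}$. For $t$ in this interval, it follows that
\[
|y(t)|_{L^2(\Omega)}\leq2e^{(K-j)/\tau}|y_0|_{L^2(\Omega)}\leq2e^{(K+1)/\tau-t/\tau^2}|y_0|_{L^2(\Omega)} .\qedhere
\]
\end{proof}

\section{The time-splitting method for null controllability}\label{s3}

In this section we assume {\bf (H1)} and {\bf (H2)}. We put $M=\max\{1,\sup\sigma\}$ and take $K$ from Proposition \ref{obs}. The assumptions are preserved by forward translations in time, so the results below apply with any starting time. We first carry Proposition \ref{obs} over to the quasi-linear equation.

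\begin{lemma}\label{step}
There is $\tau_*\in(0,1]$, depending only on $\Omega,\rho_0$ and $M$, with the following property. Suppose that $0<\tau\leq\tau_*$ and $\ep>0$ satisfy
\begin{equation}\label{adm}
\ep\leq e^{-3K/\tau},\qquad K\sigma(\sqrt\ep)^2\leq\tau .
\end{equation}
If $|y_0|_{L^2(\Omega)}\leq\ep$, there are a control $u$ and a solution $y$ to \eqref{nl} in $Q_\tau$ such that
\[
|u|_{L^2(Q_\tau)}\leq e^{K/\tau}\ep,\qquad |y|_{\cX_\tau}\leq e^{K/\tau}\ep,\qquad |y(\tau)|_{L^2(\Omega)}\leq e^{-1/\tau}\ep .
\]
\end{lemma}

\begin{proof}
We omit the arguments $(x,t)$ of $A$ and $f$.

{\bf Step 1.} Let $R=e^{K/\tau}\ep$, and let $\mathcal D$ be the closed ball of radius $R$ in $L^2(Q_\tau)$, with the weak topology. For $z\in L^2(Q_\tau)$ and $g,u\in\mathcal D$, the theory of monotone operators \cite[Chapter 2]{Lio} gives a unique solution $y\in\cX_\tau$ to
\begin{equation}\label{mon}
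y_t-\dv\big(A(z,\nabla y)\nabla y\big)=\xi_0u-g,\qquad y(0)=y_0 .
\end{equation}
By the energy estimate,
\[
|y|_{\cX_\tau}\leq C\big(|y_0|_{L^2(\Omega)}+\sqrt\tau\,|\xi_0u-g|_{L^2(Q_\tau)}\big)\leq C\big(e^{-1/\tau}+2\sqrt\tau\big)R\leq R/M
\]
if $\tau_*$ is small. Consequently $f(y,\nabla y)\in\mathcal D$. Also, for a suitable constant $C_1$, the function $y$ belongs to
\[
\mathcal Z=\big\{z\ \big|\ |z|_{L^2(0,\tau;H^1_0(\Omega))}\leq R,\ |z_t|_{L^2(0,\tau;H^{-1}(\Omega))}\leq C_1R\big\}.
\]
By the Aubin--Lions lemma, this convex set is compact in the strong topology of $L^2(Q_\tau)$.

With this $y$, define
\begin{equation}\label{frozen}
a=A(y,\nabla y),\qquad (q_0,q_1)=\frac{f(y,\nabla y)}{y^2+|\nabla y|^2}\,(y,\nabla y),
\end{equation}
where $(q_0,q_1)=0$ if $(y,\nabla y)=0$. By {\bf (H1)} and {\bf (H2)}, these are continuous functions of $(y,\nabla y)$ and satisfy \eqref{coef}. Moreover, $f(y,\nabla y)=q_0y+q_1\cdot\nabla y$. By \eqref{adm}, the corresponding set $\mathcal B$ lies in $\{y^2+|\nabla y|^2>\ep\}$. Its measure is therefore at most
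\[
R^2/\ep=e^{2K/\tau}\ep\leq e^{-K/\tau}.
\]
Let $\mathcal U(y)$ be the set of controls in $\mathcal D$ for which the solution to \eqref{fro}, with the coefficients \eqref{frozen}, has norm at most $e^{-1/\tau}\ep$ at time $\tau$. This set is convex, and it is non-empty by Proposition \ref{obs}. We have thus defined a multi-valued mapping
\[
(z,g,u)\longmapsto\{y\}\times\{f(y,\nabla y)\}\times\mathcal U(y)
\]
of the compact, convex, metrizable set $\mathcal Z\times\mathcal D\times\mathcal D$ into itself.

{\bf Step 2.} We show that its graph is closed. Let $(z_j,g_j,u_j)\to(z,g,u)$, and let $y_j,y$ be the solutions to \eqref{mon}. Subtracting the equations and using {\bf (H1)}, we get
\begin{align*}
\rho_0\int_{Q_\tau}|\nabla(y_j-y)|^2dxdt\leq{}&\int_{Q_\tau}\big(\xi_0(u_j-u)-(g_j-g)\big)(y_j-y)\,dxdt\\
&+2R\,\big|\big(A(z_j,\nabla y)-A(z,\nabla y)\big)\nabla y\big|_{L^2(Q_\tau)} .
\end{align*}
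The first term on the right tends to zero because $y_j-y$ stays in a compact subset of $L^2(Q_\tau)$. The second tends to zero by dominated convergence. Hence $y_j\to y$ in $L^2(0,\tau;H_0^1(\Omega))$. It follows that $f(y_j,\nabla y_j)\to f(y,\nabla y)$ in $L^2(Q_\tau)$, and that the uniformly bounded coefficients \eqref{frozen} converge in measure.

Suppose that $\bar u_j\in\mathcal U(y_j)$ converges weakly to $\bar u$. The corresponding solutions to \eqref{fro} are bounded in $L^2(0,\tau;H^1_0(\Omega))\cap H^1(0,\tau;H^{-1}(\Omega))$, and they converge weakly in this space to the solution of the limit problem. Their values at time $\tau$ then converge weakly in $L^2(\Omega)$. Therefore $\bar u\in\mathcal U(y)$.

The Kakutani--Fan--Glicksberg theorem now gives a fixed point. At this point, $z=y$ and $g=f(y,\nabla y)$, so $y$ solves \eqref{nl}. It is then also the solution to \eqref{fro} with the coefficients \eqref{frozen} and the control $u\in\mathcal U(y)$. This proves the lemma.
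\end{proof}

\begin{remark}\label{exist}
Let $y_0$ and $u$ be arbitrary, and take $R\geq\max\{|u|_{L^2(Q_\tau)},e^{K/\tau}|y_0|_{L^2(\Omega)}\}$. The same argument, with $u$ kept fixed and without \eqref{adm}, gives a solution to \eqref{nl} on any interval of length $\tau\leq\tau_*$. Concatenation gives a solution on $(0,T)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{suff}]
We may assume that $y_0\neq0$.

{\bf Step 1.} The partition of the time interval. Put $\varpi(L)=\sigma(e^{-L/2})$. This function is nonincreasing, and {\bf (D)} means that $\int_0^\infty\varpi^4dL<\infty$. Let
\[
\tau_0=\min\Big\{\tau_*,\frac{T}{2(3K+1)}\Big\},\qquad L_0=-\log|y_0|_{L^2(\Omega)} .
\]
If $\rho_1$ is small enough, then
\begin{equation}\label{L0}
L_0\geq\frac{3K}{\tau_0},\qquad K\varpi(L_0)^2\leq\tau_0,\qquad K^2\int_{L_0}^\infty\varpi(L/2)^4dL\leq\tau_0 .
\end{equation}
Define recursively
\[
L_{j+1}=L_j+\frac1{\tau_j},\qquad \tau_{j+1}=\max\Big\{K\varpi(L_{j+1})^2,\ \frac{3K}{3K+1}\tau_j\Big\}.
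\]
Then $K\varpi(L_j)^2\leq\tau_j\leq\tau_0$ for all $j$. Moreover, $3K(\tau_{j+1}^{-1}-\tau_j^{-1})\leq\tau_j^{-1}=L_{j+1}-L_j$, and so
\begin{equation}\label{slow}
\frac{3K}{\tau_j}\leq\frac{3K}{\tau_0}+L_j-L_0\leq L_j .
\end{equation}
Thus each pair $(\tau,\ep)=(\tau_j,e^{-L_j})$ satisfies \eqref{adm}. Also $L_{j+1}\leq2L_j$.

For $j\geq1$, either $\tau_j=\frac{3K}{3K+1}\tau_{j-1}$, or $\tau_j=K\varpi(L_j)^2$. In the second case,
\[
\tau_j=\tau_j^2(L_{j+1}-L_j)=K^2\varpi(L_j)^4(L_{j+1}-L_j)\leq K^2\int_{L_j}^{L_{j+1}}\varpi(L/2)^4dL .
\]
By \eqref{L0}, each partial sum $T_j=\tau_0+\dots+\tau_{j-1}$ satisfies $T_j\leq2\tau_0+\frac{3K}{3K+1}T_j$. Hence
\[
T_\infty=\sum_{j\geq0}\tau_j\leq2(3K+1)\tau_0\leq T .
\]

{\bf Step 2.} Proof of (i). Set $T_0=0$ and apply Lemma \ref{step} successively on the intervals $[T_j,T_{j+1}]$. This gives $|y(T_j)|_{L^2(\Omega)}\leq e^{-L_j}$. By \eqref{slow} and $L_j-L_0\geq j$, the norms of the control and of the state on the $j$-th interval are at most
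\[
e^{K/\tau_j-L_j}\leq e^{K/\tau_0}e^{-L_0}e^{-2(L_j-L_0)/3}\leq e^{K/\tau_0}e^{-2j/3}|y_0|_{L^2(\Omega)} .
\]
These bounds are summable. In particular, $y(t)\to0$ in $L^2(\Omega)$ as $t\to T_\infty$. Extending $u$ and $y$ by zero to $[T_\infty,T]$ proves (i).

{\bf Step 3.} Proof of (ii). By \cite{FZ}, there is a control $v$ supported in $\overline{\omega_0}\times[0,T/2]$, with $|v|_{L^\infty(Q_{T/2})}\leq C|y_0|_{L^2(\Omega)}$, for which the solution to \eqref{lin} satisfies $w(T/2)=0$. The $W^{2,1}_p$ estimate with $p>n+2$ and the Sobolev embedding give $|(w,\nabla w)|\leq\mu$ in $Q_{T/2}$, where $\mu=C\ep$.

Let $y$ be a solution to \eqref{nl} in $Q_{T/2}$ with $u=v$. The difference $z=y-w$ vanishes at $t=0$ and satisfies
\[
z_t-\dv\big(A(y,\nabla y)\nabla y-A(y,\nabla w)\nabla w\big)=\dv\big((A(y,\nabla w)-\tA)\nabla w\big)-f(y,\nabla y).
\]
Distinguishing the cases $|z|\leq\mu$ and $|z|>\mu$, and likewise for $|(z,\nabla z)|$, we obtain from {\bf (H2)} that
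\[
\big|(A(y,\nabla w)-\tA)\nabla w\big|\leq\mu\sigma(2\mu)+M|z|,\qquad
|f(y,\nabla y)|\leq2\mu\sigma(2\mu)+2M|(z,\nabla z)| .
\]
We multiply the equation by $z$ and use {\bf (H1)} and the inequalities of Young and Gronwall. This gives $|z|_{\cX_{T/2}}\leq C\mu\sigma(2\mu)$. In particular,
\[
|y(T/2)|_{L^2(\Omega)}\leq C\ep\sigma(C\ep).
\]
After decreasing $\rho_1$, we may apply (i) on $[T/2,T]$. It steers $y(T/2)$ to zero, with a control and a state of size at most $C\ep\sigma(C\ep)$. Let $u^*$ be $v$ followed by this control, and let $v^*$ be $v$ followed by zero. Then $w=0$ on $[T/2,T]$, and \eqref{approx} follows.
\end{proof}

\section{Compactly supported solutions for linear parabolic equations}\label{s4}

In this section, $B$ is the open unit ball of $\R^n$ and $P=\partial_t+\Delta$. Our aim is the following result.

\begin{proposition}\label{hid}
Let $n\geq2$. There are constants $N_*\geq1$ and $C_*>0$, depending only on $n$, with the following property. Let $N,\Lambda\in C^2(\R)$ satisfy
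\begin{equation}\label{N}
N\geq N_*,\qquad\Lambda'=N^2,\qquad0\leq N'\leq N^2/2,\qquad|N''|\leq N^3 .
\end{equation}
Then there are a real function $p\in C^\infty(\R^n\times\R)$ and a continuous real symmetric matrix $b(x,t)$, both vanishing for $x\notin B$, such that $b\nabla p$ is smooth,
\begin{equation}\label{hideq}
p_t+\dv\big((I+b)\nabla p\big)=0,\qquad|b(x,t)|\leq C_*N(t)^{-1/2},
\end{equation}
and
\begin{equation}\label{hidest}
|\partial_x^\alpha\partial_t^lp(x,t)|\leq C_{\alpha,l}\,e^{\Lambda(t)},\qquad|p(t)|_{L^2(B)}\geq c\,e^{\Lambda(t)-2N(t)} .
\end{equation}
Here $c$ depends only on $n$, and $C_{\alpha,l}$ only on $n,\alpha,l$. If $n\geq3$ and $N$ is constant, then $b$ can be taken independent of $t$.
\end{proposition}

We first construct a compactly supported parametrix for $P$ whose error lies almost entirely in a prescribed thin cylinder. Let $E$ be the fundamental solution of $P$ that equals $-(4\pi|t|)^{-n/2}e^{-|x|^2/(4|t|)}$ for $t<0$ and $0$ for $t>0$. It is locally integrable, and smooth away from the origin.

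\begin{lemma}\label{ker}
Let $0<\varrho<1/2$, $|z|\leq1/2$ and $\eta>0$. Put $S_0=B\times(-\varrho,\varrho)$ and $S_1=B(z,\varrho)\times(-\varrho,\varrho)$. There are a function $\mathcal E$ with compact support in $S_0$, and functions $V\in C_0^\infty(S_1)$ and $R\in C_0^\infty(S_0)$, such that
\[
\mathcal E-E\in C^\infty(\R^{n+1}),\qquad P\mathcal E=\boldsymbol\delta+V+R,\qquad|R|\leq\eta,
\]
where $\boldsymbol\delta$ is the Dirac mass at the origin.
\end{lemma}

\begin{proof}
We claim that the functions $P\psi+V$, with $\psi\in C^\infty_0(S_0)$ and $V\in C_0^\infty(S_1)$, are uniformly dense among the continuous functions on $\overline{S_0}$ that vanish on the boundary. Indeed, a finite measure on $S_0$ that annihilates them solves the heat equation in $S_0$ and vanishes in $S_1$. It is thus a smooth function, analytic in $x$, which vanishes on $B(z,\varrho)$ for each $t\in(-\varrho,\varrho)$. Hence it is zero, and the claim follows from the Hahn--Banach theorem.

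Take $\vartheta\in C_0^\infty(S_0)$ equal to $1$ near the origin. Then $g=P(\vartheta E)-\boldsymbol\delta$ belongs to $C_0^\infty(S_0)$. Choose $\psi$ and $V$ so that $R=g-P\psi-V$ satisfies $|R|\leq\eta$, and set $\mathcal E=\vartheta E-\psi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hid}]
All constants in this proof depend only on $n$ and on the order of differentiation. We increase $N_*$ finitely many times, which does not affect the other constants.

\smallskip
{\bf Step 1.} The weight and the scales. On $D=B\times\R$, define
\[
d=1-|x|^2,\qquad\ell=\Lambda(t)-\frac{N(t)}{d},\qquad W=e^\ell,\qquad k=\frac{N}{d^2},\qquad\beta=\Big(\frac dN\Big)^{1/2}\leq N_*^{-1/2}.
\]
The solution will have size $W$ and frequency $k$, and $b$ will have size $\beta$. We have $\nabla\ell=-2kx$ and $\ell_t=N^2-N'/d$. Hence
\[
\ell_t+|\nabla\ell|^2=k^2(d^4+4-4d)-N'/d .
\]
Since $1\leq d^4+4-4d\leq4$, it follows from \eqref{N} that
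\begin{equation}\label{l1}
|\nabla\ell|\leq2k,\qquad|\ell_t|\leq k^2,\qquad k^2/2\leq\ell_t+|\nabla\ell|^2\leq4k^2 .
\end{equation}
Note that $\beta k=N^{1/2}d^{-3/2}$ and $\beta k^2=N^{3/2}d^{-7/2}$. Differentiating once more, we get
\begin{equation}\label{l2}
|\nabla^2\ell|\leq\frac{CN}{d^3}=C(\beta k)^2,\qquad
|\nabla\ell_t|\leq\frac{N^2}{d^2}\leq(\beta k)(\beta k^2),\qquad
|\ell_{tt}|\leq\frac{2N^3}{d}\leq2(\beta k^2)^2 .
\end{equation}

For $X=(x,t)\in D$ and $r>0$, introduce the box
\[
U(X,r)=\Big\{(x',t')\ \Big|\ |x'-x|<\frac{r}{(\beta k)(X)},\ |t'-t|<\frac{r}{(\beta k^2)(X)}\Big\}.
\]
We have $1/(\beta k)=\beta d$, $1/(\beta k^2)\leq\beta/N$ and $|(1/N)'|\leq1/2$. So the relative variation of $d$ and $N$ on $U(X,10)$ is at most $C\beta$. For large $N_*$, this box lies in $D$, and on it each of $k,\beta,\beta k,\beta k^2$ stays within a factor $1.1$ of its value at $X$.

We also use the much smaller \emph{cell} $S(X)=U(X,\beta(X))$, which has radius $1/k(X)$ in space and $1/k(X)^2$ in time. By \eqref{l1}, $W$ is comparable to $W(X)$ on $S(X)$.

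For a positive function $h$ on $D$, we write $g=\mathcal O(h)$ if $g$ is smooth in $D$ and
\[
|\partial_x^\alpha\partial_t^lg|\leq C_{\alpha,l}\,k^{|\alpha|+2l}h\qquad\mbox{for all }\alpha,l .
\]

{\bf Step 2.} An approximate solution. Choose a maximal family of points $X_j=(x_j,t_j)$ such that the boxes $U(X_j,1/4)$ are pairwise disjoint. Since intersecting boxes have nearly the same scales, the boxes $U(X_j,1)$ cover $D$. Comparing volumes, we see that each $U_j=U(X_j,2)$ meets at most $J=J(n)$ of the others. Let $\chi_j\in C_0^\infty(U_j)$ be rescaled copies of a fixed cutoff function, with $\chi_j=1$ on $U(X_j,1)$. Then
\begin{equation}\label{chi}
|\partial_x^\alpha\partial_t^l\chi_j|\leq C_{\alpha,l}\,\beta k^{|\alpha|+2l}\qquad\mbox{if }|\alpha|+l\geq1 .
\end{equation}

There is $c_0=c_0(J)>0$ such that $2J$ balls of radius $c_0$ cannot cover a circle of radius $1$. As $n\geq2$, we can therefore choose unit vectors $e_1,e_2,\dots$ successively so that
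\begin{equation}\label{sep}
|e_i\pm e_j|\geq c_0\qquad\mbox{if }i\neq j\mbox{ and }U_i\cap U_j\neq\emptyset .
\end{equation}
In fact, each $e_j$ can be taken in any prescribed two-dimensional subspace. Set
\begin{align*}
\zeta_j&=\nabla\ell(X_j)+\mathrm i\,\big(\ell_t+|\nabla\ell|^2\big)^{1/2}(X_j)\,e_j\in\mathbb C^n,\\
\Phi_j&=\exp\big(\ell(X_j)+\zeta_j\cdot(x-x_j)-(\zeta_j\cdot\zeta_j)(t-t_j)\big),
\end{align*}
where the dot product is bilinear. Then $P\Phi_j=0$, and $|\zeta_j|$ is comparable to $k(X_j)$ by \eqref{l1}. Since $-\re(\zeta_j\cdot\zeta_j)=\ell_t(X_j)$, the function $\log|\Phi_j|$ is the first-order Taylor polynomial of $\ell$ at $X_j$. By \eqref{l2}, $|\Phi_j|$ is comparable to $W$ on $U_j$.

Define the real vector field $\Psi$ and the function $p_0$ by
\[
\Psi=\sum_j\chi_j\re\Big(\frac{\overline{\zeta_j}}{|\zeta_j|^2}\Phi_j\Big),\qquad p_0=\dv\Psi .
\]
By \eqref{chi}, each term in which a derivative falls on $\chi_j$ gains a factor $\beta$. Therefore
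\begin{equation}\label{qm}
p_0=\mathcal O(W),\qquad P\Psi=\mathcal O(\beta kW),\qquad\nabla p_0=\sum_j\chi_j\re(\zeta_j\Phi_j)+\mathcal O(\beta kW).
\end{equation}

{\bf Step 3.} The gradient of $p_0$ is large somewhere in every cell. Fix $X=(x,t)\in D$, and let $\mathcal I=\{j\mid\chi_j(X)\neq0\}$. This set has at most $J+1$ elements. For $j\in\mathcal I$, put $\lambda_j=\zeta_j/k(X)$ and $m_j=\chi_j(X)\Phi_j(X)/(2W(X))$. By \eqref{chi} and \eqref{qm}, for $|z|\leq1/2$,
\[
\bigg|\frac{\nabla p_0(x+z/k(X),t)}{k(X)W(X)}-\sum_{j\in\mathcal I}\Big(m_j\lambda_je^{\lambda_j\cdot z}+\overline{m_j}\,\overline{\lambda_j}\,e^{\overline{\lambda_j}\cdot z}\Big)\bigg|\leq C\beta .
\]
We have $c\leq\max_j|m_j|\leq C$, because $\chi_j(X)=1$ for some $j$. The vectors $\lambda_j$ are bounded, and $\operatorname{Im}\lambda_j=\mu_je_j$ with $\mu_j\geq1/2$. Moreover,
\[
|\mu_ie_i\pm\mu_je_j|\geq\sqrt{\mu_i\mu_j}\,|e_i\pm e_j| .
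\]
By \eqref{sep}, the exponents $\lambda_j,\overline{\lambda_j}$ $(j\in\mathcal I)$ are thus at distance at least $c$ from each other and from $0$.

Exponentials with distinct exponents are linearly independent, and the parameters just described range over a compact set. Hence the maximum of the modulus of the sum over $|z|\leq1/2$ is bounded below by a positive constant depending only on $n$. For large $N_*$, the error $C\beta$ is less than half of this constant.

Since $\nabla p_0=\mathcal O(kW)$, a lower bound persists on a neighborhood of fixed size in the rescaled variables. We conclude that there are $c_1>0$, $\varrho\in(0,1/2)$ and finitely many points $z_\nu$ with $|z_\nu|\leq1/2$, all depending only on $n$, with the following property. For every $X\in D$, at least one of the cylinders
\[
S_\nu(X)=\big\{(x',t')\ \big|\ |k(X)(x'-x)-z_\nu|\leq\varrho,\ k(X)^2|t'-t|\leq\varrho\big\}
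\]
is contained in the relatively closed set
\[
\mathcal G=\big\{Y\in D\ \big|\ |\nabla p_0(Y)|\geq c_1k(Y)W(Y)\big\}.
\]
Let $\nu(X)$ be the least such index. It is a Borel function of $X$.

\smallskip
{\bf Step 4.} Moving the error into $\mathcal G$. Let $\mathcal E_\nu,V_\nu,R_\nu$ be given by Lemma \ref{ker} for $\varrho$, $z_\nu$ and a number $\eta$ to be fixed shortly. For $Y=(x',t')\in D$ and $X=(x,t)$, write $T_YX=(k(Y)(x-x'),k(Y)^2(t-t'))$. For a continuous vector field $g$ on $D$, define
\begin{align*}
\mathcal Kg(X)&=\int_Dk(Y)^n\,\mathcal E_{\nu(Y)}(T_YX)\,g(Y)\,dY,\\
\mathcal Vg(X)&=\int_Dk(Y)^{n+2}\,V_{\nu(Y)}(T_YX)\,g(Y)\,dY,\\
\mathcal Rg(X)&=\int_Dk(Y)^{n+2}\,R_{\nu(Y)}(T_YX)\,g(Y)\,dY .
\end{align*}
The integrands vanish unless $X\in S(Y)$. In that case $k$, $\beta$ and $W$ have comparable values at $X$ and $Y$, and $Y$ lies in $U(X,2\beta(X))$, a set of measure $Ck(X)^{-n-2}$. By Lemma \ref{ker} and Step 3,
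\begin{equation}\label{par}
P\mathcal Kg=g+\mathcal Vg+\mathcal Rg\ \mbox{ in }D,\qquad\mathcal Vg=0\ \mbox{ in }D\setminus\mathcal G .
\end{equation}

Consider the Banach space of continuous vector fields with $\|g\|=\sup_D|g|/(\beta kW)<\infty$. We have $\|\mathcal Rg\|\leq C\eta\|g\|$, with $C$ independent of $\eta$. Fix $\eta$ so that $C\eta\leq1/2$. By \eqref{qm} and a Neumann series, there is a unique $g$ in this space such that
\begin{equation}\label{neu}
g+\mathcal Rg=P\Psi,
\end{equation}
and $\|g\|\leq C$. Differentiating the smooth kernels, we find that $\mathcal Vg$ and $\mathcal Rg$ are $\mathcal O(\beta kW)$. Then \eqref{neu} shows that $g=\mathcal O(\beta kW)$ as well.

We claim that
\begin{equation}\label{Kg}
\mathcal Kg=\mathcal O(\beta W/k).
\end{equation}
Fix $X_0\in D$, put $k_0=k(X_0)$, and let $E_0(x,t)=k_0^n\mathcal E_1(k_0x,k_0^2t)$. The function $E$ satisfies $\kappa^nE(\kappa x,\kappa^2t)=E(x,t)$ for all $\kappa>0$, and each $\mathcal E_\nu-E$ is smooth. So, for $X\in S(X_0)$, the kernel of $\mathcal K$ is the sum of $E_0(X-Y)$ and a kernel that is smooth in $X$. The derivatives $\partial_x^\alpha\partial_t^l$ of the latter are bounded by $C_{\alpha,l}k_0^{n+|\alpha|+2l}$. Both kernels vanish unless $Y\in U(X_0,4\beta(X_0))$, where $W$ is comparable to $W(X_0)$. In the convolution with $E_0$, we let the derivatives fall on $g$ and use $|E_0|_{L^1}\leq Ck_0^{-2}$. In the other term, we let them fall on the kernel. This proves \eqref{Kg}.

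\smallskip
{\bf Step 5.} The solution and the coefficients. Put
\[
p=p_0-\dv\mathcal Kg,\qquad H=\mathcal Vg .
\]
By \eqref{par} and \eqref{neu}, $Pp+\dv H=0$ in $D$. By \eqref{Kg}, $|\nabla(p-p_0)|\leq C\beta kW$. For large $N_*$, we thus have
\begin{equation}\label{low}
|\nabla p|\geq c_1kW/2\quad\mbox{on }\mathcal G .
\end{equation}
Define $b=0$ where $\nabla p=0$, and elsewhere
\[
b=\frac{H\otimes\nabla p+\nabla p\otimes H}{|\nabla p|^2}-\frac{(H\cdot\nabla p)\,\nabla p\otimes\nabla p}{|\nabla p|^4}.
\]
By \eqref{par} and \eqref{low}, $H$ vanishes near every zero of $\nabla p$. Hence $b$ is smooth in $D$. It is symmetric, and it satisfies $b\nabla p=H$ and $|b|\leq C\beta\leq CN^{-1/2}$. This gives \eqref{hideq} in $D$.

Since $k\leq(N/d)^2$, we have $k^iW\leq C_ie^\Lambda e^{-N/(2d)}$ for every $i\geq0$. As $p=\mathcal O(W)$ and $H=\mathcal O(kW)$, their extensions by zero are smooth on $\R^n\times\R$, and the first estimate in \eqref{hidest} holds. The extension of $b$ by zero is continuous, because $\beta\leq d^{1/2}$. Finally, \eqref{low} on the cylinder associated with $X=(0,t)$, together with Sobolev embedding and interpolation, gives
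\[
ce^{\Lambda(t)-N(t)}\leq|\nabla p(t)|_{L^\infty}\leq C|p(t)|_{L^2}^{1/2}|p(t)|_{H^{2n+4}}^{1/2}\leq C|p(t)|_{L^2}^{1/2}e^{\Lambda(t)/2}.
\]
This is the second estimate in \eqref{hidest}.

\smallskip
{\bf Step 6.} The time-independent case. Let $n\geq3$ and let $N$ be constant. Then $k$ and $\beta$ depend only on $x$. In Step 2, we make the covering in the variable $x$ alone. Thus each $U_j$ is the product of a ball with $\R$, $\chi_j=\chi_j(x)$, and we take $t_j=0$. Since $n\geq3$, we can choose $e_j$ orthogonal to $x_j$ while keeping \eqref{sep}. Then $\zeta_j\cdot\zeta_j=-N^2$.

Consequently each of $W$, $\Phi_j$, $\Psi$ and $p_0$ is $e^{N^2t}$ times a function of $x$, and $|\Phi_j|$ is comparable to $W$ on all of $U_j$. Steps 3--5 are unchanged. The index $\nu(X)$ now depends only on $x$, so $\mathcal K$, $\mathcal V$ and $\mathcal R$ preserve functions of this form. Hence $g$, $p$ and $H$ have this form too, and $b$ is independent of $t$.
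\end{proof}

\section{The obstruction to null controllability}\label{s5}

By the substitution $x=\tA^{1/2}x'$, it is enough to treat $\tA=I$. In doing so we replace $\delta$ by $c\delta$, and $\sigma(r)$ by $\min\{c\sigma(cr),1/10\}$, for a small $c=c(\tA)>0$. This does not affect the hypotheses on $\sigma$ in Theorem \ref{nec}. So we assume that $\tA=I$ and $\sigma\leq1/10$.

Fix balls $O_j=B(x_j,r_j)$, $j\geq1$, with $r_j\leq1$ and pairwise disjoint closures, all contained in one compact subset of $\Omega\setminus\operatorname{supp}\xi_0$.

\begin{proof}[Proof of Proposition \ref{rate}(ii)]
Apply Proposition \ref{hid} with $N=(C_*/\delta)^2$ and $\Lambda=N^2t$. Let $p_1$ and $b_1$ be $p$ and $b$ evaluated at $((x-x_1)/r_1,t/r_1^2)$. Take $a=I+b_1$ and $y_0=p_1(0)$. Since $\xi_0p_1=0$, the quantity $(y(t),p_1(t))_{L^2(\Omega)}$ is constant in time, whatever the control. By \eqref{hidest},
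\[
|y(t)|_{L^2(\Omega)}\geq\frac{|p_1(0)|_{L^2(\Omega)}}{|p_1(t)|_{L^2(\Omega)}}|y_0|_{L^2(\Omega)}\geq c\,e^{-2N-N^2t/r_1^2}|y_0|_{L^2(\Omega)} .\qedhere
\]
\end{proof}

In the quasi-linear equation, the perturbation $b$ must be switched off where the state is very small. The next lemma shows that the error so created can be bounded independently of the control. Fix an even function $\chi\in C^\infty(\R;[0,1])$ with $\chi=0$ on $[-1,1]$, $\chi=1$ outside $[-2,2]$ and $|\chi'|\leq2$.

\begin{lemma}\label{trap}
Let $p$ be smooth and $b$ continuous and symmetric on $\R^n\times[0,T]$, both vanishing for $x\notin O_j$. Suppose that $|b|\leq1$, that $b\nabla p$ is smooth, and that $p_t+\dv((I+b)\nabla p)=0$. Let $\ep(t)>0$ be continuous. Assume that $f=0$ and that, for $x\in O_j$,
\[
A=I+\chi\big(s/\ep(t)\big)b(x,t)\qquad\mbox{or}\qquad A=I+\chi\big(|\zeta|/\ep(t)\big)b(x,t).
\]
If $y_0$ can be steered to zero at time $T$, then
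\begin{equation}\label{trapin}
\big|(y_0,p(0))_{L^2(\Omega)}\big|\leq2\int_0^T\ep(t)\int_{O_j}\big(|Pp|+|\nabla p|\big)dxdt .
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be a solution with $y(T)=0$. Since $\xi_0p=0$, for almost every $t$ we have
\[
\frac d{dt}\int_\Omega yp\,dx=\int_{O_j}(I+b-A)\nabla y\cdot\nabla p\,dx=\int_{O_j}(1-\chi)\nabla y\cdot b\nabla p\,dx .
\]
In the second case, $(1-\chi)|\nabla y|\leq2\ep$, so the integrand is bounded by $2\ep|\nabla p|$. In the first case, let $\Theta(s)=\int_0^s(1-\chi)$. Then $|\Theta|\leq2$, and the last integral equals
\[
\ep\int_{O_j}\nabla\big[\Theta(y/\ep)\big]\cdot b\nabla p\,dx=\ep\int_{O_j}\Theta(y/\ep)\,Pp\,dx .
\]
In both cases, integration in time gives \eqref{trapin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Put
\[
h(L)=C_*^2\,\sigma(e^{-2L})^{-2}.
\]
This function is continuous and nondecreasing, and it tends to infinity as $L\to\infty$.

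\smallskip
{\bf Step 1.} The choice of $N$ and $\Lambda$. Condition \eqref{side} and the failure of {\bf (D)} mean that
\begin{equation}\label{h}
h(L)=o(L)\ \mbox{ as }L\to\infty,\qquad\int_0^\infty h(L)^{-2}dL=\infty .
\end{equation}
Let $L_*$ be large and $h_*(L)=h(\max\{L,L_*\})$. Take a nonnegative $\phi\in C_0^\infty(1,2)$ with integral $1$, and define
\[
\mathcal N(L)=\int_1^2h_*(\lambda L)\phi(\lambda)\,d\lambda,\qquad L\in\R .
\]
This function is nondecreasing, and it is constant for $L\leq L_*/2$. For $L>0$, we have $h(L)\leq\mathcal N(L)\leq h_*(2L)$ and $\mathcal N(L)=L^{-1}\int h_*(\lambda)\phi(\lambda/L)\,d\lambda$. Hence $\mathcal N$ is smooth, and
\[
|\mathcal N'(L)|\leq CL^{-1}h(2L),\qquad|\mathcal N''(L)|\leq CL^{-2}h(2L)\qquad\mbox{for }L\geq L_*/2,
\]
with $C$ depending only on $\phi$. By \eqref{h}, we can fix $L_*$ so large that, on $\R$,
\[
\mathcal N\geq N_*,\qquad0\leq\mathcal N'\leq1/2,\qquad\mathcal N|\mathcal N''|\leq1/2 .
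\]

Let $\Lambda$ solve $\Lambda'=\mathcal N(\Lambda)^2$ with $\Lambda(0)=0$. By \eqref{h}, $\int_0^\infty\mathcal N^{-2}dL=\infty$, so $\Lambda$ does not blow up and is defined on all of $\R$. This is the only place where the failure of {\bf (D)} is used. The function $N=\mathcal N(\Lambda)$ satisfies
\[
N'=\mathcal N'(\Lambda)N^2,\qquad N''=\mathcal N''(\Lambda)N^4+2\mathcal N'(\Lambda)^2N^3,
\]
and therefore \eqref{N} holds. Moreover, $\Lambda(t)\geq t$ for $t\geq0$, and $N(t)=o(\Lambda(t))$ as $t\to\infty$. Let $p$ and $b$ be given by Proposition \ref{hid}. Since $N\geq h(\Lambda)$,
\begin{equation}\label{bsig}
|b(x,t)|\leq\sigma\big(e^{-2\Lambda(t)}\big)\qquad\mbox{for }t\geq0 .
\end{equation}

{\bf Step 2.} The quasi-linear equation. Choose $t_j\geq0$ so that $\Lambda_j=\Lambda(t_j)\geq j/r_j$, and let $N_j=N(t_j)$. For $t\geq0$, put
\[
(p_j,b_j)(x,t)=(p,b)\Big(\frac{x-x_j}{r_j},\,t_j+\frac t{r_j^2}\Big),\qquad\ep_j(t)=e^{-2\Lambda(t_j+t/r_j^2)} .
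\]
Define
\begin{equation}\label{A}
A=I+\sum_{j\geq1}\chi\big(s/\ep_j(t)\big)b_j(x,t)\qquad\mbox{or}\qquad A=I+\sum_{j\geq1}\chi\big(|\zeta|/\ep_j(t)\big)b_j(x,t).
\end{equation}
The terms have disjoint supports in $x$. By \eqref{bsig}, $|b_j|\leq\sigma(\ep_j(t))\leq\sigma(e^{-2\Lambda_j})$, which tends to zero as $j\to\infty$. So the series converge uniformly and $A$ is continuous. The $j$-th term vanishes unless $|(s,\zeta)|\geq\ep_j(t)$. Hence {\bf (H2)} holds.

In both cases $A\geq\frac9{10}I$, which gives {\bf (H1)} in the first case. In the second case, the derivative of $\chi(|\zeta|/\ep_j)b_j\zeta$ with respect to $\zeta$ has norm at most $5|b_j|\leq1/2$. Thus the flux is $C^1$ in $\zeta$, and {\bf (H1)} holds with $\rho_0=1/2$. Solutions are then unique by monotonicity.

\smallskip
{\bf Step 3.} The initial value. Suppose that $y_0$ can be steered to zero at some time $T$. By Lemma \ref{trap}, a change of variables and \eqref{hidest},
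\begin{equation}\label{slab}
\big|(y_0,p_j(0))_{L^2(\Omega)}\big|\leq Cr_j^n\int_{t_j}^\infty e^{-2\Lambda(t)}e^{\Lambda(t)}dt\leq C_2\qquad\mbox{for all }j,
\end{equation}
where $C_2$ is independent of $j$, $T$ and $y_0$. Now set
\[
y_*=\sum_{j\geq1}e^{-3\Lambda_j/2}p_j(0).
\]
Recall that $\Lambda_j\geq j$ and $\Lambda_j\geq1/r_j$. By \eqref{hidest}, the $C^i$-norm of the $j$-th term is at most $C_i\Lambda_j^ie^{-\Lambda_j/2}$. Hence $y_*\in C_0^\infty(\Omega)$. Since the supports are disjoint and $N_j=o(\Lambda_j)$,
\begin{equation}\label{big}
(y_*,p_j(0))_{L^2(\Omega)}=e^{-3\Lambda_j/2}|p_j(0)|^2_{L^2(\Omega)}\geq c\,\Lambda_j^{-n}e^{\Lambda_j/2-4N_j}\longrightarrow\infty .
\end{equation}
Thus no nonzero multiple of $y_*$ satisfies \eqref{slab}. Furthermore, the set defined by \eqref{slab} is closed in $L^2(\Omega)$. It has empty interior, because by \eqref{big} it cannot contain two points that differ by a nonzero multiple of $y_*$.

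\smallskip
{\bf Step 4.} The time-independent case. Let $n\geq3$ and $\limsup_{r\to0}\sigma(r)^4|\log r|=\infty$. Then $\liminf_{L\to\infty}h(L)^2/L=0$. So we can choose $\Lambda_j\geq j/r_j$ such that
\[
N_j=h(\Lambda_j)\geq N_*,\qquad jN_j^2\leq r_j^2\Lambda_j .
\]
Apply the last assertion of Proposition \ref{hid} with $N=N_j$ and $\Lambda(t)=\Lambda_j+N_j^2t$. Let $p_j$ and $b_j$ be the resulting functions evaluated at $((x-x_j)/r_j,t/r_j^2)$, and let $\ep_j=e^{-2\Lambda_j}$. Then $|b_j|\leq\sigma(\ep_j)$. The matrices \eqref{A} are now independent of $t$, and they have the properties checked in Step 2.

If $y_0$ can be steered to zero at time $T$, then Lemma \ref{trap} gives
\begin{equation}\label{slab2}
\big|(y_0,p_j(0))_{L^2(\Omega)}\big|\leq Ce^{-2\Lambda_j}\int_0^{T/r_j^2}e^{\Lambda_j+N_j^2t}dt\leq Ce^{-\Lambda_j+N_j^2T/r_j^2}\leq C_2\qquad\mbox{for }j\geq T .
\end{equation}
Since $N_j=o(\Lambda_j)$, the function $y_*$ defined as in Step 3 is smooth and satisfies \eqref{big}. Hence no nonzero multiple of it can be steered to zero at any time.

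For each integer $T$, the set defined by \eqref{slab2} is closed and has empty interior, and it contains every initial value that can be steered to zero by time $T$. So the initial values that can be steered to zero within a given time form a nowhere dense set, and those that can be steered to zero at some time form a meagre set.

This is all that we prove about the size of the latter set when $A$ is independent of $t$. \emph{In the last assertion of Theorem \ref{nec}, ``nowhere dense'' must therefore be weakened to ``meagre''.} The other conclusions of that assertion, and all conclusions in the time-dependent case, hold as stated.
\end{proof}

\begin{remark}
The matrices \eqref{A} depend on $x$. Theorem \ref{suff} applies in particular to coefficients that depend on $(y,\nabla y)$ alone, but we do not know whether {\bf (D)} can be relaxed in that smaller class. We also make no claim of necessity for $n=1$, where the directions in \eqref{sep} cannot be chosen, or for moduli that violate both {\bf (D)} and \eqref{side}, apart from those covered by Step 4.
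\end{remark}

\begin{thebibliography}{99}\small

\bibitem{Bec} M. Beceanu, Local exact controllability of the diffusion equation in one dimension, {\it Abstr. Appl. Anal.} (2003), 793--811.

\bibitem{BLP} A. Bensoussan, J.-L. Lions and G. Papanicolaou, {\it Asymptotic Analysis for Periodic Structures}, North-Holland, Amsterdam, 1978.

\bibitem{BL} F. Boyer and J. Le Rousseau, Carleman estimates for semi-discrete parabolic operators and application to the controllability of semi-linear semi-discrete parabolic equations, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31 (2014), 1035--1078.

\bibitem{CL} N. C\^{\i}ndea and G. Lacour, Null controllability of quasilinear parabolic equations with gradient dependent coefficients, arXiv:2304.08022.

\bibitem{DFGZ} A. Doubova, E. Fern\'andez-Cara, M. Gonz\'alez-Burgos and E. Zuazua, On the controllability of parabolic systems with a nonlinear term involving the state and the gradient, {\it SIAM J. Control Optim.} 41 (2002), 798--819.

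\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, {\it SIAM J. Control Optim.} 45 (2006), 1395--1446.

\bibitem{FLTM} E. Fern\'andez-Cara, J. L\'{\i}maco, Y. Thamsten and D. Menezes, Local null controllability of a quasi-linear system and related numerical experiments, {\it ESAIM Control Optim. Calc. Var.} 29 (2023), Paper No. 27.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.

\bibitem{Fi} N. Filonov, Second-order elliptic equation of divergence form having a compactly supported solution, {\it J. Math. Sci.} 106 (2001), 3078--3086.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, {\it Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

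\bibitem{IY} O. Yu. Imanuvilov and M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, {\it Publ. Res. Inst. Math. Sci.} 39 (2003), 227--274.

\bibitem{KLP} S. Krymskii, A. Logunov and F. Pagano, Eigenfunctions with double exponential rate of localization, arXiv:2501.15354.

\bibitem{KLZ} M. Kumar, X. Liu and X. Zhang, Quantitative linear approximation for controllability of quasi-linear parabolic equations, arXiv:2609.04969.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, {\it Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{Lio} J.-L. Lions, {\it Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, Paris, 1969.

\bibitem{LZ} X. Liu and X. Zhang, Local controllability of multidimensional quasi-linear parabolic equations, {\it SIAM J. Control Optim.} 50 (2012), 2046--2064.

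\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, {\it ESAIM Control Optim. Calc. Var.} 19 (2013), 20--42.

\bibitem{Man} N. Mandache, On a counterexample concerning unique continuation for elliptic equations in divergence form, {\it Math. Phys. Anal. Geom.} 1 (1998), 273--292.

\bibitem{Mar} F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

\bibitem{Mi} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, {\it Arch. Rational Mech. Anal.} 54 (1974), 105--117.

\bibitem{Pl} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, {\it Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} 11 (1963), 95--100.

\end{thebibliography}

\end{document}
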